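\documentclass[onecolumn,nofootinbib,amsmath,amssymb,aps]{revtex4-1}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Fb}{\bar F}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Honors can substitute for proposal writing \\ in scientific funding competitions with low paylines}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Grant competitions find promising research by making investigators spend time on proposals. When grants are scarce, the time lost can cancel the value of the research, and the prestige of winning is thought to deepen the loss. Can any procedure avoid this outcome? We extend the contest model of Gross and Bergstrom by letting prestige equal $\beta$ times an administrator's Bayesian estimate of the value of an investigator's project. The funder keeps applications confidential, may publish honors alongside its awards, and selects the procedure and its equilibrium. For unbounded, thin-tailed project values, and writing costs that fall at most polynomially with value, we find the limiting efficiency of the best procedure as the payline goes to zero. With exponential or normal tails, the attainable share of the full-information gain is $0$ if $\beta=0$ or if only the awards are published. It is exactly $1/(4(1+\beta))$ if $\beta>0$, honors are allowed, and proposals can be assessed accurately. It is $1$, with no proposals at all, if the funder also holds a private signal that increases with project value, however weakly. Lognormal tails multiply these shares by $e^{-\sigma^2}$. The explanation is that at low paylines honors work like money, subject to a constraint on their covariance with project value. For bounded values we prove that this is the only constraint in the limit.
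\end{abstract}

\maketitle

\section*{Introduction}

Investigators know more about their ideas than funders do, and funders learn which ideas are good by asking for proposals. The proposals take a great deal of time to write \cite{herbert2013}. Gross \& Bergstrom \cite{gross2019} used a contest model to show that, when few proposals can be funded, this time can be worth as much as the funded research. They also found that career rewards for winning a grant increase the waste without improving the choice of projects. A partial lottery \cite{fang2016} limits the waste, but only by funding weaker projects. They regarded both the inefficiency and the harm done by career rewards as built into contests.

Economic theory largely supports this view. When costly effort is the only way to pay for a prize, and values have an increasing hazard rate, no screening procedure improves on a blind lottery \cite{hartline2008,condorelli2012,chakravarty2013}; see also \cite{hoppe2009}. Hartline \& Roughgarden \cite{hartline2008} showed that the resulting loss can be a factor logarithmic in the number of applicants per prize, as it is for exponential values. Frankel \& Kartik \cite{frankel2026} recently showed that, with separable costs, the fraction of surplus lost to signaling depends neither on the stakes nor on the difficulty of the signal, and that large tournaments dissipate everything. More hopeful accounts change the nature of the effort, for example by giving it social value of its own \cite{myers2024}.

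In this article we leave the cost of effort unchanged and ask where prestige comes from. A grant advances a career because administrators infer something from it. The funder controls what administrators see, and it can publish more than a list of awards. We call any additional public label an \emph{honor}. Honors cost nothing to print, and under Bayes' rule one investigator's gain in reputation is offset by the losses of others. An applicant who pays for a chance at a grant with reputation therefore destroys no science. However, administrators understand the procedure, so the funder cannot simply declare what an honor is worth. How much proposal writing can honors replace?

Our model of prestige is standard \cite{holmstrom1999,benabou2006}, and we borrow several ideas from the theory of disclosure. Doval \& Smolin \cite{doval2024}, building on Rayo \& Segal \cite{rayo2010}, characterized the profiles of expected reputation that disclosure can produce; the covariance inequality below is implicit in their work. Bos \& Pollrich \cite{bos2025} showed that disclosure changes an auction's revenue through the reputation of the lowest type, which is the closest precedent for our approach. Status categories have also been studied as a way to elicit effort or revenue, and as a good to be allocated in their own right \cite{moldovanu2007,xiao2026}. To our knowledge, none of this work determines how efficiently a separate scarce good can be allocated when reputation and wasted effort are the only means of payment.

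We first describe the model, which admits any number of stages, any assessment noise and any disclosure policy. We then find the best attainable efficiency in the limit of low paylines, for thin-tailed and for bounded project values. Finally, we describe a lottery that needs no proposals when the funder has a little information of its own. Proofs appear in Appendix S1.

\section*{A model of funding and reputation}

We follow \cite{gross2019} except for the treatment of prestige. There is a unit mass of investigators, and the funder awards grants to a proportion $p$ of them, the payline. Each investigator privately knows the scientific value $v$ of her project. The distribution $F$ of $v$ is continuous and strictly increasing on an interval $V=[v_{\min},v_{\max}]$ or $V=[v_{\min},\infty)$, with $v_{\min}\ge0$ and finite mean $\mu$. Write $\Fb=1-F$.

A proposal of strength $x$ has net cost $(1-k)g(v)h(x)$. Here $k<1$ is the share of the cost that is recouped, $g$ is positive, continuous and nonincreasing on $V$, and $h$ increases continuously from $0$ to $\infty$. We call $t=(1-k)h(x)$ the \emph{effort}, so that the cost is $g(v)t$. Efforts at different stages add.

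The funder commits to a \emph{procedure}. This may combine messages, lotteries, proposals, noisy reviews and feedback in any order. We require only that all investigators have the same strategies available, that writing nothing is one of them, and that investigators who behave alike face the same distribution of outcomes. The competitions and lotteries of \cite{gross2019} are examples.

A procedure ends by publishing a \emph{record} $M$ for each investigator. The record must show whether she was funded, and may contain anything else the funder chooses. All other dealings with the funder are confidential, and investigators cannot prove what they were. Administrators assign the \emph{reputation} $m=\E[v\mid M]$; a record that never occurs may carry any reputation in $V$. An investigator's payoff is
\begin{equation}
v\,\one\{\text{funded}\}+\beta m-g(v)t ,
\end{equation}
where $\beta\ge0$ measures the strength of career concerns. In equilibrium, every investigator maximizes her expected payoff and reputations follow Bayes' rule. We write $\xi(v)$, $R(v)$ and $t(v)$ for the funding probability, expected reputation and expected effort of type $v$, and $w(v)=g(v)t(v)$ for her waste.

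Let $A=\E[v\xi]/p$ be the average value of a funded project. If the record shows only the award, a grant raises the reputational payoff by $\beta(A-\mu)/(1-p)$. This is the extra-scientific reward $v_0$ of \cite{gross2019}, now determined within the model.

In some results the funder also has information of its own, such as a program officer's impression of each investigator. We model this as a confidential \emph{mark} $Y\in\{0,1\}$ with $\Pr(Y=1\mid v)=y(v)$. The function $y$ is nondecreasing, is not almost surely constant, and satisfies $y_0\le y\le1-y_0$ for some $y_0>0$. Thus $\kappa=\Cov(Y,v)$ is positive, but it may be arbitrarily small. When marks are available, outcomes may depend on the mark as well as on behavior.

\subsection*{Scientific efficiency}

As in \cite{gross2019}, the funder places no value on prestige. Its objective is the scientific gain per grant,
\begin{equation}
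G=\frac1p\,\E[v\xi(v)-w(v)].
\end{equation}
Let $G^\star(p)$ be the supremum of $G$ over procedures and their equilibria, with perfect assessment of proposal strength permitted. Upper bounds on $G^\star$ therefore hold under any assessment noise. A funder who could observe $v$ would obtain
\begin{equation}
L=L(p)=\E[v\mid \Fb(v)\le p].
\end{equation}
We call $G/L$ the \emph{share} that a procedure attains.

\section*{Analysis and results}

We say that the model is \emph{thin-tailed} if $V$ is unbounded,
\begin{equation}
\lim_{v\to\infty}\Fb(\lambda v)/\Fb(v)=0\quad\text{for every }\lambda>1,
\label{eq:thin}
\end{equation}
and $v^\gamma g(v)$ is nondecreasing for large $v$, for some $\gamma\ge0$. Condition~\ref{eq:thin} holds for exponential, gamma, Weibull, truncated normal and lognormal values. It excludes power laws. Define $\ell=\ell(p)$ as the solution of
\begin{equation}
\Fb(\ell)=p\,\ell/\mu .
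\label{eq:ell}
\end{equation}

\begin{theorem}
\label{thm:main}
Fix a thin-tailed model and let $p\to0$.

(a) With or without marks, $G\le o(L)$ uniformly over equilibria that satisfy any one of the following: $\beta=0$; the record shows only the award; or all grants go to projects with $\Fb(v)\le Kp$, for a fixed $K$.

(b) If $\beta>0$ and there are no marks, then
\begin{equation}
G^\star(p)=\frac{\ell}{4(1+\beta)}+o(L).
\end{equation}

(c) If $\beta>0$ and there are marks, then $G^\star(p)=\ell+o(L)$. This gain is attained without any proposals.
\end{theorem}

Table~\ref{tab:shares} evaluates the limits. They do not depend on $g$, $h$ or $k$, or on how informative the mark is.

\begin{table}[h]
\caption{The best attainable share as $p\to0$, for $\beta>0$. The first row covers every distribution with $-\log\Fb(v)\sim cv^{\alpha}$ for some $c,\alpha>0$. In the second row, $\sigma^2$ is the variance of $\log v$.}
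\label{tab:shares}
\begin{ruledtabular}
\begin{tabular}{lccc}
Project values & Awards only & Honors & Honors and marks\\
\hline
Exponential, gamma, Weibull, truncated normal & $0$ & $1/(4(1+\beta))$ & $1$\\
Lognormal & $0$ & $e^{-\sigma^2}/(4(1+\beta))$ & $e^{-\sigma^2}$
\end{tabular}
\end{ruledtabular}
\end{table}

Part (a) extends the negative results of \cite{hartline2008,gross2019}. If only awards are published, no arrangement of stages, reviews and lotteries retains a positive share. Parts (b) and (c) show that the conclusion changes once the funder can publish honors. For the distributions in the table, any positive concern for reputation raises the best share above zero, and a slight concern raises it to nearly a quarter in the first row. Part (b) gives the funder no information beyond what investigators choose to supply.

Why a quarter? Bayes' rule implies $\E[R]=\mu$, so the quantities $\beta(R(v)-\mu)$ resemble cash transfers that sum to zero. It also implies
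\begin{equation}
\Cov(R,v)=\Var(m)\ge\frac{p}{1-p}(A-\mu)^2,
\label{eq:cov}
\end{equation}
where the inequality holds because awards are public. Reputation must therefore favor high values overall. The funder wants the opposite, since it would like the high-value applicants to pay.

The following rough account describes how the best procedure meets both demands. Applicants with values near $A$ enter a lottery and write nothing. They pay in reputation, at a price of about $(1+\beta)A$ per grant, which covers the grant and the prestige of holding it. These payments lower $\beta\,\Cov(R,v)$ by about $(1+\beta)A^2$ per grant. The funder restores the covariance by offering an honor to a much smaller group of exceptional investigators, who write proposals to earn it. If their values are near $\ell$, each unit of their waste restores about $\ell$ units of covariance. Investigators much above $\ell$ are too few to serve this purpose. The gain is then about
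\begin{equation}
A-(1+\beta)A^2/\ell ,
\end{equation}
whose maximum over $A$ is $\ell/(4(1+\beta))$. The appendix constructs this procedure and proves that nothing does better to leading order.

When values are bounded, as in the examples of \cite{gross2019}, the covariance inequality is in the limit the only difference between honors and money. Call $(\xi,t,\rho)$ a \emph{plan} if the three functions are bounded and measurable on $V$, with $\xi,t\ge0$, $\E[\xi]=1$ and $\E[\rho]=0$, and if
\begin{equation}
v\xi(v)+\rho(v)-g(v)t(v)\ge v\xi(\hat v)+\rho(\hat v)-g(v)t(\hat v)\quad\text{for all }v,\hat v\in V .
\end{equation}
A plan describes, per grant, what a funder could do if it were allowed to make balanced cash transfers $\rho$.

\begin{theorem}
\label{thm:bounded}
Suppose that $V$ is bounded, $\beta>0$, and there are no marks. Let $\Gamma$ be the larger of $\mu$ and the supremum of $\E[v\xi-gt]$ over plans that satisfy
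\begin{equation}
\Cov(\rho,v)>\beta\,(\E[v\xi]-\mu)^2 .
\label{eq:plan}
\end{equation}
Then $G^\star(p)\le\Gamma$ at every payline, and $G^\star(p)\to\Gamma$ as $p\to0$. Moreover, $\Gamma\ge v_{\max}/(4(1+\beta))$.
\end{theorem}

Because $L\to v_{\max}$, a limiting share of at least $1/(4(1+\beta))$ is available for every bounded distribution in the model.

\section*{Lotteries without proposals}

A mark supplies covariance at no cost, because the funder can make an honor depend on it. This leads to a simple procedure. Each investigator says in confidence whether she wants a grant. A public draw then sends her to a \emph{grant pool} with probability $\pi$, and to an \emph{honor pool} otherwise. In the grant pool, everyone who asked is funded. In the honor pool, the funder confers a single honor, with a probability that is higher for those who have the mark and lower for those who asked for a grant. The mark makes the honor worth having, and the reduced chance of receiving it deters investigators with weak projects from asking.

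The same procedure works well beyond our model. For the next theorem only, let an investigator's type $\theta$ be arbitrary. It might include her needs for time and for money. Let $B(\theta,o)$ be her benefit from an option $o$, such as a grant of a given size, and let administrators reward $\beta\,\E[a\mid M]$ for any integrable attribute $a$. Suppose that if the options on some menu were sold at cash prices $\tau(o)$, the choice $o(\theta)$ would maximize $B(\theta,o)-\tau(o)$.

\begin{theorem}
\label{thm:money}
Let $\beta>0$, and suppose the funder holds a confidential mark $Y\in\{0,1\}$, unaffected by behavior, with $\kappa=\Cov(Y,a)>0$. Suppose that $z(o)=\tau(o)+\beta\,\E[a\mid o(\theta)=o]$ lies in an interval of length $D>0$ for all options on the menu. Put $\chi=\max\{0,\Cov(z(o(\theta)),a)\}/D$. If $\pi\in(0,1)$ satisfies
\begin{equation}
\frac{\pi}{1-\pi}\le\frac{\beta\kappa^2}{D(\kappa+\chi)},
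\end{equation}
then a procedure with one honor, no payments and no proposals has an equilibrium in which each type $\theta$ receives $o(\theta)$ with probability $\pi$, and no award otherwise.
\end{theorem}

Return now to $a=v$. Choose a lottery line $q$, put $v^\star=F^{-1}(1-q)$, and let the menu offer a grant at price $v^\star$ or nothing at price zero. Then $D=v^\star+\beta(L(q)-\mu)/(1-q)$, $\chi=q(L(q)-\mu)$ and $\pi=p/q$. The funder can thus hold a lottery among exactly the best proportion $q$ of projects, with no waste, whenever
\begin{equation}
\frac qp\ge1+\frac{D(\kappa+\chi)}{\beta\kappa^2}.
\label{eq:line}
\end{equation}
This condition involves no limit. If values are bounded, it holds at low paylines with $q=Cp$ for a constant $C$, and the gain $L(Cp)$ tends to $v_{\max}$. By comparison, the gain from the perfectly assessed competition of \cite{gross2019} tends to zero or below.

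One might worry that investigators would work to obtain the mark, or that they differ in how much they care about reputation. Neither prevents these gains.

\begin{proposition}
\label{prop:robust}
Suppose there are marks, and that by wasting $w$ an investigator can change her probability of the mark to $y(v,w)$. Assume that $y(v,w)$ is measurable, is continuous in $w$, and satisfies $|y(v,w)-y(v)|\le Cw^{\alpha}$ for some $\alpha\in(0,1)$. Suppose also that $\beta$ is private, independent of $v$, and confined to a compact subset of $(0,\infty)$. As $p\to0$, the procedure above can still attain a gain of at least $(1-o(1))\ell$ in a thin-tailed model, and $v_{\max}-o(1)$ if values are bounded.
\end{proposition}

\section*{Discussion}

Our main finding is that the collapse of efficiency at low paylines depends on what the funder publishes. Any procedure that discourages weak applications must charge a price. Proposal competitions charge it in time, which is lost to science. With honors, part of the price can be charged in reputation, which passes to other investigators. With honors and a weak private signal, all of it can.

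The lottery has a new role in this account. Administrators see who was funded and judge the winners correctly on average, so winners as a group cannot be charged in reputation. The price has to be collected from applicants who lose the draw and whose applications remain secret. This is why Theorem~\ref{thm:main}(a) rules out strict selection of the best projects even when honors are available. It also explains eq.~\ref{eq:ell}. Each applicant can surrender only a bounded amount of reputation, so a grant worth $\ell$ needs on the order of $\ell$ applicants to pay for it.

Gross \& Bergstrom suggested that lotteries might lead administrators to give grants less weight. With Bayesian administrators who see only awards, a lottery lowers the prestige of a grant only to the extent that it lowers the average value of funded projects. Their concern about strong career incentives does survive in Theorem~\ref{thm:main}(b), where the share falls as $\beta$ grows. Yet for the distributions in Table~\ref{tab:shares}, removing those incentives altogether gives the lowest limiting share of all.

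The analysis has several limitations. First, Theorem~\ref{thm:main} and the attainability claim in Theorem~\ref{thm:bounded} concern a limit. It may be approached slowly, especially when $\beta$ or $\kappa$ is small, and we make no claim about the gains at present paylines. Eq.~\ref{eq:line} gives a sufficient condition that could be checked in a particular setting. Second, the procedures require commitment, confidentiality, knowledge of the relevant distributions, and administrators who respond correctly to small differences in expected value. We construct good equilibria but do not show that they are unique. Third, prestige is linear in reputation and has no social value in our accounting. If reputations guide hiring, then honors have real effects that we have omitted, and a funder may in any case object to lowering the standing of unsuccessful applicants. Finally, we have not determined the optimum for power-law tails, or when $\beta$ varies and there are no marks.

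\clearpage
\renewcommand\theequation{S\arabic{equation}}
\setcounter{equation}{0}

\section*{Appendix S1: Mathematical Details}

We write $\E[X;S]$ for $\E[X\one_S]$. We prove Theorems~\ref{thm:bounded} and \ref{thm:money} first, then Theorem~\ref{thm:main}, and then Proposition~\ref{prop:robust}.

\subsubsection*{Turning a score into reputation}

\begin{lemma}
\label{lem:honor}
Let $Z$ be a score computed from the funder's information, lying in $[z_-,z_+]$ however an investigator behaves. Suppose that under the intended behavior $Z$ has mean $\bar z$, and that $c=\Cov(Z,a)$ is positive and satisfies $c\ge(\bar z-z_-)(z_+-\bar z)$. Then a single honor can be conferred in such a way that anyone with score $Z$ has expected reputation $\E[a]+Z-\bar z$.
\end{lemma}

\noindent\emph{Proof.} Put $\delta=\bar z-z_-$, which is positive because $Z$ is not constant, and put $N=\delta+c/\delta$. The hypothesis gives $N\ge z_+-z_-$. Confer the honor with probability $(Z-z_-)/N$, and let $H$ be its indicator. Then $\E[H]=\delta/N$, $\Var(H)=c/N^2$ and $\Cov(H,a)=c/N$. Hence
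\[
\E[a\mid H=1]-\E[a\mid H=0]=\Cov(H,a)/\Var(H)=N .
\]
So $\E[a\mid H]=\E[a]+NH-\delta$, whose expectation given $Z$ is $\E[a]+Z-\bar z$. \hfill$\square$

\subsubsection*{Bounded values: proof of Theorem~\ref{thm:bounded}}

\emph{Upper bound.} In any equilibrium, $(\xi/p,\ t/p,\ \beta(R-\mu)/p)$ is a plan with objective $G$. The incentive inequalities hold because one type can copy another. Effort is bounded because payoffs are nonnegative, $m\le v_{\max}$ and $g\ge g(v_{\max})>0$. Since $m=\E[v\mid M]$, we have $\Cov(R,v)=\Cov(m,v)=\Var(m)$. Conditioning $m$ on the award alone can only lower its variance, which gives eq.~\ref{eq:cov}. If $A\ne\mu$, eq.~\ref{eq:plan} follows. If $A=\mu$, then $G\le\mu$. In both cases $G\le\Gamma$.

\emph{Attainability.} A blind lottery attains $\mu$. Now fix a plan that satisfies eq.~\ref{eq:plan}, and put $A=\E[v\xi]$. Each investigator reports a value $\hat v$ and writes a proposal with effort $p\,t(\hat v)$. A public fair coin assigns her to one of two pools. In the first pool she is funded with probability $2p\,\xi(\hat v)$, which is at most one for small $p$, and only the award is published. Under truthful reporting by others, her expected reputation there is
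\[
\mu+2p\,(\xi(\hat v)-1)\frac{A-\mu}{1-2p}.
\]
In the second pool, apply Lemma~\ref{lem:honor} with $a=v$ to the mean-zero score
\[
Z=2p\left[\frac{\rho(\hat v)}{\beta}-(\xi(\hat v)-1)\frac{A-\mu}{1-2p}\right].
\]
Its covariance with $v$ is $2p\,[\Cov(\rho,v)/\beta-(A-\mu)^2/(1-2p)]$, which is at least a positive constant times $p$ for small $p$. The product in the lemma is $O(p^2)$, so the lemma applies.

Averaging over the pools, type $v$ earns $\beta\mu+p\,[v\xi(\hat v)+\rho(\hat v)-g(v)t(\hat v)]$, which truthful reporting maximizes. Anyone who does not supply the required proposal is left unfunded and given a separate record with reputation $v_{\min}$. This is unprofitable for small $p$, because $v_{\min}<\mu$. The gain equals the objective of the plan.

\emph{The bound on $\Gamma$.} Put $A=v_{\max}/(2(1+\beta))$. If $\mu\ge A$, there is nothing to prove. Otherwise choose $v_2$ with $\E[v\mid v\ge v_2]=A$, and choose $v_3\in(v_2,v_{\max})$. Write $I_i(v)=\one\{v\ge v_i\}/\Fb(v_i)$. For $T>0$ let
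\[
\xi=I_2,\qquad t=\frac{T I_3}{g(v_3)},\qquad \rho=-v_2(I_2-1)+T(I_3-1).
\]
Up to a constant, type $v$ earns $(v-v_2)I_2(\hat v)+T(1-g(v)/g(v_3))I_3(\hat v)$ by reporting $\hat v$. Truth maximizes each term, so this is a plan, and $\E[gt]\le T$. Eq.~\ref{eq:plan} holds when
\[
T>\frac{(v_2+\beta(A-\mu))(A-\mu)}{\E[v\mid v\ge v_3]-\mu}.
\]
Let $v_3\to v_{\max}$, and use $v_2\le A$ and $(A-\mu)/(v_{\max}-\mu)\le A/v_{\max}$. This gives $\Gamma\ge A-(1+\beta)A^2/v_{\max}=v_{\max}/(4(1+\beta))$. \hfill$\square$

\subsubsection*{Lotteries without proposals: proof of Theorem~\ref{thm:money}}

Let $[z_0,z_0+D]$ contain the values of $z$, and put $\zeta=(z-z_0)/D\in[0,1]$. Each investigator names an option $o$. With probability $\pi$ she enters the grant pool, where $o$ is granted and published. Otherwise she enters the honor pool, where her score is $Z=rY-s\,\zeta(o)$, with
\[
s=\frac{\pi D}{(1-\pi)\beta}\le\frac{\kappa^2}{\kappa+\chi},\qquad r=2\kappa-s>0 .
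\]
The score lies in an interval of length $2\kappa$, so the product in Lemma~\ref{lem:honor} is at most $\kappa^2$. If every type names $o(\theta)$, then
\[
\Cov(Z,a)\ge r\kappa-s\chi=2\kappa^2-s(\kappa+\chi)\ge\kappa^2,
\]
and the lemma applies. Apart from terms that do not depend on $o$, type $\theta$ earns
\[
\pi\big(B(\theta,o)+z(o)-\tau(o)\big)-(1-\pi)\beta s\,\zeta(o)=\pi\big(B(\theta,o)-\tau(o)+z_0\big).
\]
This is maximized at $o(\theta)$. \hfill$\square$

\subsubsection*{Thin tails}

Fix $\lambda>1$ and $\delta\in(0,1/\lambda)$. For large $z$, eq.~\ref{eq:thin} gives $\Fb(\lambda^jz)\le\delta^j\Fb(z)$ for all integers $j\ge0$. So $\Fb$ decays faster than any power, and $\E[v\mid v>z]\le\lambda z/(1-\lambda\delta)$. As $\lambda$ and $\delta$ are arbitrary,
\begin{equation}
\E[v\mid v>z]\sim z\qquad(z\to\infty).
\label{eq:mean}
\end{equation}
Eq.~\ref{eq:ell} has a unique solution, and $\ell\to\infty$ as $p\to0$. For small $p$ we have $\Fb(\ell)\ge p$, so $\ell\le L$ and $\ell=p^{-o(1)}$. Eqs.~\ref{eq:thin} and \ref{eq:ell} also give
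\begin{equation}
\Fb(\lambda\ell)=o(p\ell)\ \ \text{for }\lambda>1,\qquad p\ell=o(\Fb(\lambda\ell))\ \ \text{for }0<\lambda<1 .
\label{eq:sides}
\end{equation}

To obtain Table~\ref{tab:shares}, take logarithms in eq.~\ref{eq:ell}. If $-\log\Fb(v)\sim cv^\alpha$, then $c\ell^\alpha\sim\log(1/p)\sim cL^\alpha$, so $\ell\sim L$. In the lognormal case, rescale so that $\log v$ has mean zero, and let $z_p$ and $z_\ell$ be the standard normal quantiles with upper tails $p$ and $\Fb(\ell)$. Then $\ell=e^{\sigma z_\ell}$ and $L\sim e^{\sigma z_p}$. The usual normal tail estimate gives
\[
z_p^2/2+\log z_p=z_\ell^2/2+\log z_\ell+\sigma z_\ell+O(1).
\]
Hence $z_p/z_\ell\to1$ and $z_p-z_\ell\to\sigma$, so $\ell/L\to e^{-\sigma^2}$.

The upper bounds rest on the fact that high types cannot earn much more than the more numerous types just below them. We may restrict attention to equilibria with $G\ge0$. For these, $\E[w]\le\E[v\xi]\le pL$. All constants and error terms in the upper bounds are uniform over such equilibria.

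Let $S_j=\{v:2^{-j-1}<\Fb(v)\le2^{-j}\}$. For $v\in S_j$ with $j\ge1$, define $v'\in S_{j-1}$ by $\Fb(v')=2\Fb(v)$. By eq.~\ref{eq:thin}, $v'/v\to1$ as $v\to\infty$. For large $v$ we also have $1\le g(v')/g(v)\le(v/v')^\gamma$. Put
\[
d_j=\sup_{v\in S_j}\frac{y(v)-y(v')}{y_0},\qquad
e_j=\sup_{v\in S_j}\max\left\{1-\frac{v'}v,\ (1+d_j)\frac{g(v')}{g(v)}-(1-d_j)\right\},
\]
with $d_j=0$ if there are no marks. Because $y$ is monotone, $\sum_jd_j\le2/y_0$. It follows that $e_j\to0$. Fix $j_0$ with $\sum_{j>j_0}d_j\le1/2$.

\begin{lemma}
\label{lem:tail}
For a constant $m_0$, let $W(v)=v\xi(v)+\beta(R(v)-m_0)-w(v)$, and let $W^+=\max\{W,0\}$. Suppose either that $\beta(m-m_0)\ge0$ for every record, or that there are no marks. Then, for all sufficiently small $u$,
\begin{equation}
\E[W^+;\Fb(v)\le u]\le Cu\,\E[W^+;S_{j_0}]+\varepsilon(u)\,pL .
\label{eq:tail}
\end{equation}
Here $C$, $\varepsilon$ and the range of $u$ depend only on $F$, $g$ and $y$, and $\varepsilon(u)\to0$ as $u\to0$.
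\end{lemma}

\noindent\emph{Proof.} Take $v\in S_j$ with $j>j_0$, and let type $v'$ copy the strategy of $v$. Given the mark, the two types then face the same distribution of award, record and effort. The probability of each mark changes by a factor in $[1-d_j,1+d_j]$. Under either hypothesis,
\begin{align*}
W(v')&\ge(1-d_j)\big(v'\xi(v)+\beta(R(v)-m_0)\big)-(1+d_j)g(v')t(v)\\
&\ge(1-d_j)W(v)-e_j\big(v\xi(v)+w(v)\big).
\end{align*}
Hence $(1-d_j)W^+(v)\le W^+(v')+e_j(v\xi(v)+w(v))$. Let $J_j=\E[W^+;S_j]$ and $X_j=\E[v\xi+w;S_j]$. The map $v\mapsto v'$ sends $S_j$ onto $S_{j-1}$ and doubles probability, so
\[
(1-d_j)J_j\le\tfrac12J_{j-1}+e_jX_j .
\]
Since $\prod_{j>j_0}(1-d_j)\ge1/2$, iteration gives $J_j\le2^{1+j_0-j}J_{j_0}+2\sum_{i=j_0+1}^{j}2^{i-j}e_iX_i$. Summing over $j\ge n$, for any $n>j_0$, yields
\[
\E[W^+;\Fb(v)\le2^{-n}]\le2^{2+j_0-n}J_{j_0}+4\Big(\sup_{i>j_0}e_i\min\{1,2^{i-n}\}\Big)\sum_iX_i .
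\]
The supremum tends to zero as $n\to\infty$, and $\sum_iX_i\le2pL$. Choose $n$ with $2^{-n-1}<u\le2^{-n}$ to obtain eq.~\ref{eq:tail}. \hfill$\square$

\subsubsection*{Proof of Theorem~\ref{thm:main}(a) and (c)}

Suppose that the record shows only the award. If $A\le\mu$, then $G\le\mu=o(L)$. Otherwise let $m_0$ be the reputation of the unfunded, so that $\beta(R-m_0)=\beta(A-m_0)\xi$ lies between $0$ and $\beta L\xi$. Then $v\xi-w\le W$ and $\E[W^+]\le(1+\beta)pL$. The same two inequalities hold for arbitrary records if $\beta=0$. For any large fixed $z$, Lemma~\ref{lem:tail} gives
\[
pG\le pz+\E[W^+;v>z]\le pz+\big(C(1+\beta)\Fb(z)+\varepsilon(\Fb(z))\big)pL .
\]
Divide by $pL$, let $p\to0$, and then let $z\to\infty$. This proves the first two cases of (a).

For an arbitrary procedure, take $m_0=0$. Then $v\xi-w\le W$ and $\E[W^+]\le(1+\beta)\mu$. If $u=u(p)\to0$, the lemma gives
\begin{equation}
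\E[v\xi-w;\Fb(v)\le u]\le O(u)+o(pL).
\label{eq:top}
\end{equation}
Taking $u=Kp$ proves the third case of (a), because the remaining types receive no grants and $L\to\infty$. Taking $u=\Fb(\lambda\ell)$ with $\lambda>1$, and using eq.~\ref{eq:sides}, gives $pG\le p\lambda\ell+o(pL)$. Letting $\lambda\downarrow1$ proves the upper bound in (c).

For the lower bound in (c), fix $\lambda<1$ and use the lottery of Theorem~\ref{thm:money} with $v^\star=\lambda\ell$. By eq.~\ref{eq:mean}, $D=O(\ell)$, and $\chi\le\mu$. By eq.~\ref{eq:sides}, $q/(p\ell)\to\infty$. So eq.~\ref{eq:line} holds for small $p$, and the gain is $L(q)\ge\lambda\ell$. Let $\lambda\uparrow1$. \hfill$\square$

\subsubsection*{Proof of Theorem~\ref{thm:main}(b): the upper bound}

Fix $\lambda>1$ and define
\[
\ell'=\lambda\ell,\qquad \omega(v)=\min\{v/\ell',1\},\qquad \tilde v=v\,\one\{v\le\ell'\},\qquad \tilde A=\E[\tilde v\xi]/p .
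\]
Let $U=v\xi+\beta(R-\mu)-w$, which is $W$ with $m_0=\mu$. Then
\begin{equation}
pG=\E[(1-\omega)(v\xi-w)]+\E[\omega U]-\beta\,\E[\omega(m-\mu)] .
\label{eq:split}
\end{equation}
We bound the three terms in turn.

\emph{First term.} Drop the waste and use the Cauchy--Schwarz inequality with $\E[\xi]=p$:
\begin{equation}
\E[(1-\omega)(v\xi-w)]\le\E[\tilde v\xi]-\E[\tilde v^2\xi]/\ell'\le p\tilde A-p\tilde A^2/\ell' .
\label{eq:first}
\end{equation}

\emph{Second term.} Every type can copy $v_{\min}$, so $U(v_{\min})\le\E[U]=pG\le pL$. Type $v_{\min}$ can also copy any $v\le z$, so
\[
U(v)\le pL+v\xi(v)+\frac{g(v_{\min})}{g(z)}\,w(v).
\]
Hence $\E[U^+;v\le z]=O(pL)$ for each fixed $z$. In particular, $\E[U^+;S_{j_0}]\le C'pL$ for a constant $C'$. For large fixed $z$, Lemma~\ref{lem:tail} now gives
\[
\E[\omega U]\le\frac z{\ell'}\,\E[U^+;v\le z]+\big(CC'\Fb(z)+\varepsilon(\Fb(z))\big)pL .
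\]
Letting $p\to0$ and then $z\to\infty$ shows that
\begin{equation}
\E[\omega U]\le o(pL).
\label{eq:second}
\end{equation}

\emph{Third term.} Eq.~\ref{eq:cov} is not enough here, because we must show that the rare types above $\ell'$ cannot supply the covariance. Since $v>0$ almost surely, $m>0$ almost surely. Write
\[
m-\mu=\psi+\frac{(m-\mu)^2}{m},\qquad\text{where }\psi=\mu-\frac{\mu^2}{m}\le\mu .
\]
Bayes' rule gives $\E[v/m]=1$, and so $\E[v\psi]=0$. By eqs.~\ref{eq:mean} and \ref{eq:sides},
\[
\E[\tilde v\psi]=-\E[v\psi;v>\ell']\ge-\mu\,\E[v;v>\ell']=-o(p\ell^2).
\]
Next let $\tilde m=\E[\tilde v\mid M]$, so that $0\le\tilde m\le m$. The record shows who is funded, and therefore
\[
\E[\tilde vm;\text{funded}]=\E[\tilde mm;\text{funded}]\ge\E[\tilde m^2;\text{funded}]\ge p\tilde A^2 .
\]
The quantity $(m-\mu)^2/m$ is nonnegative and at least $m-2\mu$. Keeping only funded investigators gives $\E[\tilde v(m-\mu)^2/m]\ge p\tilde A^2-2\mu p\ell'$. Thus $\E[\tilde v(m-\mu)]\ge p\tilde A^2-o(p\ell^2)$. Types above $\ell'$ have $\omega=1$ and $m-\mu\ge-\mu$, so
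\begin{equation}
\E[\omega(m-\mu)]\ge\frac{\E[\tilde v(m-\mu)]}{\ell'}-\mu\Fb(\ell')\ge\frac{p\tilde A^2}{\ell'}-o(p\ell).
\label{eq:third}
\end{equation}

Substituting eqs.~\ref{eq:first}--\ref{eq:third} into eq.~\ref{eq:split} gives
\[
G\le\tilde A-\frac{(1+\beta)\tilde A^2}{\lambda\ell}+o(L)\le\frac{\lambda\ell}{4(1+\beta)}+o(L).
\]
Letting $\lambda\downarrow1$ proves the upper bound.

\subsubsection*{Proof of Theorem~\ref{thm:main}(b): a procedure that attains the bound}

Fix $\lambda\in(0,1)$ and $v_1>v_{\min}$. Put $v_3=\lambda\ell$ and $v_2=v_3/(2(1+\beta))$, and take $p$ small enough that $v_1<v_2$. These thresholds divide the investigators into classes $0,1,2,3$, in increasing order of value. Let class $i$ have mass $n_i$ and mean value $a_i$. Put $q=n_2+n_3$, $A=\E[v\mid v\ge v_2]$ and $\pi=p/q$. The quantities $n_0>0$ and $a_0<\mu$ are fixed. By eqs.~\ref{eq:thin} and \ref{eq:mean},
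\[
a_2\sim A\sim v_2,\qquad a_3\sim v_3,\qquad n_3/q\to0,\qquad q\ell\to0 .
\]

\emph{The procedure.} Each investigator announces a class. Anyone who announces class 3 must write a proposal with effort at least $t_3$, or else is treated as class 2. A public draw then sends her to the grant pool with probability $\pi$, and to the honor pool otherwise.

In the grant pool, classes 2 and 3 are funded and only the award is published. A grant there raises the reputational payoff by $v_0=\beta(A-\mu)/(1-q)\sim\beta v_2$.

In the honor pool there are three labels. Class 1 is labeled \emph{plain}, class 2 \emph{low}, and class 3 \emph{high}. Class 0 is labeled low with probability $b/n_0$, high with probability $b'/n_0$, and plain otherwise. We will arrange that the low, plain and high labels carry reputations $\nu-s$, $\nu$ and $\nu+r$.

\emph{The parameters.} Define $s$ by
\begin{equation}
(1-\pi)\beta s=\pi(v_2+v_0).
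\label{eq:price}
\end{equation}
For $\phi\in[0,1]$, put $r=\phi\,n_2s/n_3$ and $\nu=\mu+n_2s-n_3r$, and let
\begin{equation}
b=n_2\,\frac{a_2-\nu+s}{\nu-s-a_0},\qquad b'=n_3\,\frac{a_3-\nu-r}{\nu+r-a_0}.
\label{eq:mix}
\end{equation}
By eq.~\ref{eq:sides}, $s=O(p\ell/q)\to0$ and $n_2s/n_3=O(p\ell/n_3)\to0$. So $r\to0$ and $\nu\to\mu$, uniformly in $\phi$. For small $p$, the masses $b$ and $b'$ are positive and are $O(q\ell)$, so $b+b'<n_0$.

We choose $\phi$ so that $bs=b'r$. This equation reads
\begin{equation}
\frac{a_2-\nu+s}{\nu-s-a_0}=\phi\,\frac{a_3-\nu-r}{\nu+r-a_0}.
\label{eq:root}
\end{equation}
Uniformly in $\phi$, the two fractions equal $(1+o(1))\,v_2/(\mu-a_0)$ and $(1+o(1))\,v_3/(\mu-a_0)$. For small $p$, the left side is therefore larger at $\phi=0$ and smaller at $\phi=1$. A solution exists by continuity, and it satisfies $\phi\to v_2/v_3=1/(2(1+\beta))$. Finally, define $t_3$ by $g(v_3)t_3=(1-\pi)\beta(s+r)$.

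\emph{Reputations.} Suppose announcements are truthful. Eq.~\ref{eq:mix} says precisely that the mean value is $\nu-s$ among those labeled low and $\nu+r$ among those labeled high. Moreover,
\[
\nu-(n_2+b)s+(n_3+b')r=\nu-n_2s+n_3r=\mu .
\]
Since the three label means must average to $\mu$, the mean among those labeled plain is $\nu$.

\emph{Incentives.} Because $bs=b'r$, announcing class 0 and announcing class 1 give the same payoff. Relative to that payoff, eq.~\ref{eq:price} shows that announcing class 2 earns $\pi(v-v_2)$. Announcing class 3 and writing the proposal earns $\pi(v-v_2)+(g(v_3)-g(v))t_3$. As $g$ is nonincreasing, truthful announcement is optimal for every type.

\emph{The gain.} Only class 3 writes. The waste per grant is at most
\[
\frac{n_3\,g(v_3)t_3}{p}=(v_2+v_0)\,\frac{n_3+\phi\,n_2}{q}\sim\frac{v_2}2 .
\]
Since $A\sim v_2$, the gain is at least $(1-o(1))\,v_2/2=(1-o(1))\,\lambda\ell/(4(1+\beta))$. Letting $\lambda\uparrow1$ completes the proof of Theorem~\ref{thm:main}. \hfill$\square$

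\medskip
Classes 0 and 1 are indifferent between their two announcements. If $g$ is strictly decreasing, as in \cite{gross2019}, this indifference can be removed. For a small $\delta>0$, solve $bs-b'r=n_0\delta$ in place of eq.~\ref{eq:root}, and add $n_0\delta$ to $\nu$. Require a further effort $(1-\pi)\beta\delta/g(v_1)$ from everyone who announces a class other than 0, and treat anyone who fails to supply it as class 0. The strict inequalities at $\phi=0$ and $\phi=1$ persist, and every type other than the three thresholds now strictly prefers to be truthful. Taking $\delta=o(p)$ leaves the gain unchanged to leading order.

\subsubsection*{Manipulable marks and varying career concerns: proof of Proposition~\ref{prop:robust}}

Let $\beta_-$ and $\beta_+$ be the extremes of the support of $\beta$. In a thin-tailed model, put $v^\star=\lambda\ell$ for a fixed $\lambda\in(0,1)$. We intend an investigator to ask for a grant when $v\ge\beta v^\star/\beta_-$. Let $I$ indicate asking, let $q=\E[I]$, and let $A\ge\max\{v^\star,\mu\}$ be the mean value of those who ask. Put $\chi=\Cov(I,v)=q(A-\mu)$. By independence,
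\[
q\ge\Pr\big(\beta\le\beta_-/\sqrt\lambda\big)\,\Fb\big(\sqrt\lambda\,\ell\big),
\]
so $p\ell/q\to0$. Also $q\to0$, and $A=O(\ell)$ by eq.~\ref{eq:mean}. Set $\pi=p/q$, and use the score $Z=rY-sI$ in the honor pool, where
\[
s=\frac{\pi}{1-\pi}\left(\frac{v^\star}{\beta_-}+\frac{A-\mu}{1-q}\right),\qquad r=s\left(q+\frac{4\chi}{\kappa}\right).
\]
Then $s\to0$ and $r=O(p\ell^2)\le p^{1-o(1)}$.

Suppose that expected reputation in the honor pool is $Z$ plus a constant. Asking then earns $\pi(v-\beta v^\star/\beta_-)$, so investigators ask as intended. Separately, each chooses $w$ to maximize $(1-\pi)\beta r\,y(v,w)-w$. A maximizer exists by continuity, and we select the smallest. Comparison with $w=0$ gives $w\le\beta_+rCw^\alpha$. Thus $w\le(\beta_+rC)^{1/(1-\alpha)}=o(p)$, uniformly over investigators.

It remains to check that this behavior supports the assumed reputations. The probabilities of the mark change uniformly by $o(1)$. For small $p$ we therefore have $\Cov(Y,v)\ge\kappa/2$, and also $r+s\le\kappa/4$. Hence
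\[
\Cov(Z,v)\ge\frac{r\kappa}2-s\chi=\frac\kappa4(r+sq)\ge(r+s)(r+sq).
\]
With $z_-=-s$ and $z_+=r$, the last expression is at least $(\bar z-z_-)(z_+-\bar z)$, so Lemma~\ref{lem:honor} applies. The gain is at least $v^\star-o(1)$, and we let $\lambda\uparrow1$.

If values are bounded, fix $v^\star\in(v_{\min},v_{\max})$ instead. Then $q\in(0,1)$ is fixed, $s$ and $r$ are $O(p)$, and the same argument gives a gain of at least $v^\star-o(1)$. Let $v^\star\uparrow v_{\max}$. \hfill$\square$

\end{document}
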